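\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{lma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem*{Mthm}{Main Theorem}
\newtheorem*{Cthm}{Converse Theorem}
\newtheorem*{Tthm}{Threshold Theorem}
\newtheorem*{auxthm}{Auxiliary Theorem}
\newtheorem*{cor}{Corollary}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\val}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}

\title{Equilibria with price dependent preferences\\ and a continuum of commodities:\\ saturation and the law of one price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We prove the existence of a competitive equilibrium in a large production economy in which the taste for each of a continuum of commodities may depend on its own price. Consumption sets are the whole positive cone of \(L^1\), and preferences need be neither convex nor weakly continuous. We assume continuity in the joint distribution of characteristics, quantities and prices, interior endowments, integrable bounds on endowments and production, and an exclusion condition. Among atomless spaces, all such economies have an equilibrium if and only if the space of agents and the space of commodities are both saturated. Commodities must be duplicated because price dependence can force identical commodities to sell at different prices. For exchange economies with one differentiated good and additive, strictly concave utilities there is an exact threshold: an equilibrium obeying the law of one price exists if the price elasticity of marginal utility is at most one, and no larger bound suffices.

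\vspace{3mm}
\noindent\textbf{JEL Classification Numbers:} C62, D51.

\vspace{3mm}
\noindent\textbf{Keywords:} Price dependent preferences, Saturated measure space, Unbounded consumption sets, Price dispersion, Young measures
\end{abstract}

\section{Introduction}

This paper asks when a large economy with a continuum of commodities has a competitive equilibrium if the taste for each commodity may depend on its own price. Aumann \cite{aumann1966} showed that an atomless economy with finitely many commodities needs no convexity of preferences. Greenberg et al. \cite{gsw} allowed production and price dependent preferences. Equilibria of large economies with infinitely many commodities were obtained by Khan and Yannelis \cite{ky} for convex preferences, and by Podczeck \cite{pod} and Khan and Sagara \cite{ks2017} for non-convex ones. Jang and Lee \cite{jl} joined these two lines of work by using a saturated space of agents. They assume that consumption sets are weakly compact and that utility is jointly continuous for the weak topology on bundles and the weak* topology on prices.

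The continuity assumption excludes the traditional reasons for putting prices into preferences. A consumer who judges the quality of each commodity by its price (Scitovsky \cite{scitovsky}), or who values conspicuous expenditure on it (Leibenstein \cite{leibenstein}), has in the simplest case the utility function
\begin{equation}\label{intro}
U(x,p)=\int_0^1 u(x(\omega),p(\omega))\,d\omega
\end{equation}
with \(u\) continuous. Let \((x,p)\) alternate faster and faster between two values on a short interval. One sees that \eqref{intro} is jointly weakly continuous only if \(u\) is affine, and then prices have no effect on the ranking of bundles. Continuity has been relaxed in other directions by He and Yannelis \cite{hy}, Bhowmik and Yannelis \cite{by} and Otsuka \cite{otsuka}. As far as we know, however, the existence theorems with price dependent preferences state their conditions in a topology that makes the set of prices compact, and none covers \eqref{intro}.

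We show that there is a real obstruction and we identify it. Commodities form a probability space \(\Omega\), and commodity \(\omega\) has characteristics \(s(\omega)\). Utility is continuous, on norm bounded sets, in the joint distribution of \((s,x,p)\). This covers \eqref{intro} when \(u\) grows sublinearly. Endowments are interior, endowments and production sets are integrably bounded, and small sets of commodities are inessential. We obtain three results.

First, an equilibrium exists if the space of agents is saturated and there are many commodities of every type, in the sense that \(\Omega\) carries a uniform variable independent of \(s\). The unit square, with \(s\) the first coordinate, is enough. No convexity is assumed. Consumption sets are the whole positive cone of \(L^1\), so in this commodity space we also remove the weak compactness which Remark 3 of \cite{jl} leaves in place. For convex economies the space of agents is arbitrary.

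Second, neither condition can be dropped. For atomless spaces, existence for all economies of our class is equivalent to saturation of the space of agents \emph{and} of the space of commodities. The condition on commodities is needed even when all agents are identical and have strictly concave utility. The reason is that every equilibrium may violate the law of one price: commodities with the same characteristics must sell at different prices.

Third, we locate where this begins. Consider exchange economies with one differentiated good and additive, strictly concave utilities. If the elasticity of marginal utility with respect to price is at most one, an equilibrium obeying the law of one price exists on all spaces of agents and commodities, including the Lebesgue interval. For each \(\kappa>0\) there is an economy with elasticity at most \(1+\kappa\) that has no equilibrium when the commodities form the Lebesgue interval.

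Our proof restricts prices to step functions, leaves consumption unrestricted, and lets the prices converge in distribution. Every nonlinear function of a step price is again a step function. Therefore markets clear in the limit conditionally on characteristics \emph{and on the price}. A rotation of bundles among agents then makes the allocation feasible commodity by commodity.

Several ingredients have antecedents. The rotation comes from the sunspot literature; see Shell and Wright \cite{sw} and Garratt et al. \cite{gkqs}. Random prices restore existence in Anderson and Sonnenschein \cite{as} and Duffie et al. \cite{dgmm}, and Ponosov \cite{ponosov} finds fixed points of local operators on enlarged probability spaces. Our condition on \(\Omega\) transfers to commodities the ``many agents of every type'' of \cite{pod} and the nowhere equivalence of He et al. \cite{hss}. Richness of the space of \emph{agents} is known to be necessary for large games (Keisler and Sun \cite{keislersun}) and for economies with social externalities and finitely many commodities (He et al. \cite{hswy}); see also Tourky and Yannelis \cite{ty}. Our example for the space of agents is in their spirit.

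Section 2 fixes notation and Section 3 describes the economy. Section 4 states the results and proves the lemmas they rest on. Sections 5--8 contain the proofs of the theorems, and Section 9 comments on their scope.

\section{Notation and Definitions}

Let \((\Omega,\mathcal F,P)\) be a probability space with expectation \(\E\), and let \(s:\Omega\to[0,1]\) be measurable. A function is \emph{\(s\)-measurable} if it is almost surely equal to a Borel function of \(s\). A variable is \emph{uniform} if its law is the Lebesgue measure \(\Leb\) on \([0,1]\). We write \(\chi_S\) for the indicator of \(S\), \(|a|=\sum_i|a_i|\) for \(a\in\R^\ell\), and \(\one=(1,\dots,1)\). Let \(L=L^1(P,\R^\ell)\), with norm \(\norm{x}=\E|x|\) and positive cone \(L_+\). We identify a Bochner integrable map from a probability space \(T\) to \(L\) with a jointly measurable function on \(T\times\Omega\). Its integral is computed pointwise. If \(\mathcal G\subset\mathcal F\) is countably generated, every integrable function that is measurable for the product with \(\mathcal G\) defines such a map.

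For a Polish space \(V\), \(\mathcal P(V)\) is the Polish space of Borel probability measures with weak convergence. For random vectors on \(\Omega\) we write
\[
\xi_n\Rightarrow\xi\quad\text{if}\quad \law(s,\xi_n)\to\law(s,\xi).
\]
This is convergence of the associated Young measures. It is implied by convergence in norm.

\begin{Def}
A probability space is \emph{saturated} if \(L^1\) of its restriction to any set of positive measure is non-separable. The pair \((\Omega,s)\) is \emph{rich} if there is a uniform variable \(z\) on \(\Omega\) independent of \(s\).
\end{Def}

A saturated space is atomless and has the following \emph{saturation property} \cite{hk,keislersun}. If \(V,W\) are Polish, \(\nu\in\mathcal P(V\times W)\), and \(v\) is a measurable map whose law is the first marginal of \(\nu\), then there is a measurable \(w\) with \(\law(v,w)=\nu\). In particular, if \(\Omega\) is saturated, then \((\Omega,s)\) is rich for every \(s\).

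We use two more known facts about Polish spaces \(V,W\).

\begin{lma}[Jacod and M\'emin \cite{jm}]\label{stable}
If \(\nu_n\to\nu\) in \(\mathcal P(V\times W)\) and all \(\nu_n\) have the same first marginal, then \(\int h\,d\nu_n\to\int h\,d\nu\) for every bounded Borel \(h\) that is continuous in its second argument.
\end{lma}

Consequently, if \(\xi_n\Rightarrow\xi\) and \(v\) is \(s\)-measurable, then \((\xi_n,v)\Rightarrow(\xi,v)\).

\begin{lma}[Proposition 7.27 in \cite{bs} and Lemma 3.22 in \cite{kallenberg}]\label{random}
There is a Borel map \(Q:\mathcal P(V\times W)\times V\times[0,1]\to W\) with the following property. If the law of \(v\) is the first marginal of \(\nu\) and \(z\) is uniform and independent of \(v\), then \(\law(v,Q(\nu,v,z))=\nu\).
\end{lma}

Suppose \((\Omega,s)\) is rich. By Prohorov's theorem, Lemma \ref{random} and Fatou's lemma,
\begin{equation}\label{compact}
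\text{every \(L^1\)-bounded sequence has a subsequence with }\xi_n\Rightarrow\xi\text{ for some integrable }\xi .
\end{equation}

\section{The Model}

The agents form a complete probability space \((T,\mathcal T,\mu)\). There are \(\ell\) goods, each available in varieties \(\omega\in\Omega\), and \(s(\omega)\) records the characteristics of variety \(\omega\).\footnote{By Lemma \ref{stable} and the Borel isomorphism theorem, any Polish space of characteristics can be coded in \([0,1]\). One may also read \(\omega\) as a state of nature, \(s\) as the fundamentals and \(z\) as a sunspot.} The commodity space is \(L\), and every consumption set is \(L_+\). The price space is \(\Delta=\{p\in L_+:\norm{p}=1\}\). The value \(\val{p}{x}=\E[p\cdot x]\) is finite for bounded \(x\) and lies in \([0,\infty]\) for \(x\in L_+\). Note that \(\val p\one=1\). A price obeys the \emph{law of one price} if it is \(s\)-measurable.

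An economy \(\mathcal E\) gives agent \(t\) an endowment \(e(t)\in L_+\), a production set \(Y(t)\subset L\) and a utility function \(U_t:L_+\times\Delta\to\R\). It is an \emph{exchange economy} if \(Y(t)=\{0\}\) for all \(t\). A pair \((x,y)\) is \emph{optimal for \(t\) at \(p\)} if \(y\) maximizes \(\val p\cdot\) on \(Y(t)\) and \(x\) maximizes \(U_t(\cdot,p)\) on
\[
\{x'\in L_+:\val p{x'}\le\val p{e(t)+y}\}.
\]
A \emph{competitive equilibrium} consists of \(p\in\Delta\) and Bochner integrable maps \(f:T\to L_+\) and \(g:T\to L\) such that
\begin{enumerate}
\item \((f(t),g(t))\) is optimal for \(t\) at \(p\), for almost all \(t\);
\item \(\int_Tf\,d\mu\le\int_Te\,d\mu+\int_Tg\,d\mu\).
\end{enumerate}

We assume that there are a measurable function \(c>0\) and an integrable function \(b\) on \(T\) such that the following hold for all \(t\). Put \(I(t)=\{y\in L:-b(t)\one\le y\le b(t)\one\}\) and \(\beta=\int_T b\,d\mu\).

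\begin{itemize}
\item[A.1] \(e\) is Bochner integrable, \(e(t)\) is \(s\)-measurable, and \(c(t)\one\le e(t)\le b(t)\one\).

\item[A.2] \(0\in Y(t)\subset I(t)\). If \(y_n,y\in I(t)\) and \(y_n\Rightarrow y\), then \(y\in Y(t)\) if and only if the norm distance from \(y_n\) to \(Y(t)\) tends to zero.

\item[A.3] If \((x_n,p_n)\Rightarrow(x,p)\) in \(L_+\times\Delta\) and \(\sup_n\norm{x_n}<\infty\), then \(U_t(x_n,p_n)\to U_t(x,p)\).

\item[A.4] For all \(M,\delta>0\) there is \(\varepsilon>0\), which may depend on \(t\), such that whenever \(P(S)\le\varepsilon\):

(i) \(U_t(x\chi_{\Omega\setminus S}+\delta\one,p)>U_t(x,p)\) for all \(p\in\Delta\) and \(x\in L_+\) with \(\norm x\le M\);

(ii) for each \(y\in Y(t)\) there is \(y'\in Y(t)\) with \(y'\ge y\chi_{\Omega\setminus S}-\delta\one\).

\item[A.5] \(t\mapsto U_t(x,p)\) is measurable for each \((x,p)\), and \(\{(t,\law(s,y)):y\in Y(t)\}\) is a product measurable subset of \(T\times\mathcal P([0,1]\times\R^\ell)\).
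\end{itemize}

Applied to constant sequences, A.2 and A.3 show that \(Y(t)\) is norm closed, that membership in \(Y(t)\) depends only on \(\law(s,y)\), and that \(U_t(x,p)\) depends only on \(\law(s,x,p)\). Thus a variety matters through its characteristics and its price, and not through its name.

A.4 is a uniform version of the conditions under which Bewley \cite{bewley} obtains prices in \(L^1\). Part (ii) corresponds to his exclusion assumption. With \(S=\emptyset\), part (i) gives Walras' law:
\begin{equation}\label{walras}
\val px=\val p{e(t)+y}\in[c(t),2b(t)]\quad\text{if \((x,y)\) is optimal for \(t\) at \(p\).}
\end{equation}

The sets \(\{y:y(\omega)\in K\text{ a.s.}\}\), with \(K\ni0\) compact, satisfy A.2 and A.4(ii). So do the sets \(\{(y_1,y_2):-1\le y_1\le0,\ 0\le y_2\le F(-\E y_1)\}\), with \(F\ge0\) continuous. Neither need be convex. The basic examples of preferences are the following.

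\begin{Def}\label{additive}
Utilities are \emph{additive} if \(U_t(x,p)=\E\,u_t(s,x,p)\), where \(u_t(\tau,a,q)\) is jointly measurable on \(T\times[0,1]\times\R^\ell_+\times\R^\ell_+\), continuous in \((a,q)\), nondecreasing in \(a\), and for every \(t\):
\begin{itemize}
\item[(a)] for each \(\varepsilon>0\) there is \(C_\varepsilon\) with \(|u_t(\tau,a,q)|\le\varepsilon(|a|+|q|)+C_\varepsilon\);
\item[(b)] for all \(M,\delta>0\), the infimum of \(u_t(\tau,a+\delta\one,q)-u_t(\tau,a,q)\) over all \(\tau\), \(q\) and \(|a|\le M\) is positive.
\end{itemize}
When \(\ell=1\), the \emph{price elasticity is at most \(\eta\)} if \(q^{-\eta}[u_t(\tau,a',q)-u_t(\tau,a,q)]\) is nonincreasing in \(q>0\) for all \(t\), \(\tau\) and \(a'>a\).
\end{Def}

For smooth \(u\), the last condition says that \(\partial\log(\partial u/\partial a)/\partial\log q\le\eta\). Judging quality by price is described by \(u=k(q)\sqrt a\), with \(k\) continuous and between two positive constants. Conspicuous consumption is described by \(u=\sqrt a+\log(1+qa)\), whose price elasticity is at most one.

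\begin{lma}\label{addlemma}
Additive utilities satisfy A.3, A.4(i) and the first part of A.5.
\end{lma}

\begin{proof}
Measurability follows from Fubini's theorem. In the situation of A.3, \(u_t(s,x_n,p_n)\) converges in distribution to \(u_t(s,x,p)\) by Lemma \ref{stable}, and it is uniformly integrable by (a). For A.4(i), let \(\eta>0\) be the infimum in (b) for \(2M\) and \(\delta\). Since \(P(|x|\le2M)\ge\frac12\), the gain in utility is at least
\[
(\tfrac12-P(S))\eta-\varepsilon(M+\ell\delta+2)-2C_\varepsilon P(S).
\]
This is positive if first \(\varepsilon\) and then \(P(S)\) is small.
\end{proof}

\section{Results}

\begin{Mthm}
Suppose that \((\Omega,s)\) is rich and \(\mathcal E\) satisfies A.1--A.5. Then \(\mathcal E\) has a competitive equilibrium in each of the following cases:
\begin{itemize}
\item[(a)] \((T,\mathcal T,\mu)\) is saturated;
\item[(b)] \(Y(t)\) is convex and \(U_t(\cdot,p)\) is quasi-concave for all \(t\) and \(p\).
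\end{itemize}
\end{Mthm}

\begin{Cthm}
Let \(\ell=1\) and let \(s\) be uniform.
\begin{itemize}
\item[(i)] For every \(T\) there is an exchange economy satisfying A.1--A.5, with identical agents and strictly concave utility, in which every equilibrium price is independent of \(s\) and uniformly distributed on \([\frac12,\frac32]\). Hence it has an equilibrium only if \((\Omega,s)\) is rich.
\item[(ii)] If \(T\) is atomless and not saturated, there is an exchange economy satisfying A.1--A.5 that has no equilibrium.
\end{itemize}
\end{Cthm}

\begin{cor}
Let \(T\) and \(\Omega\) be atomless. All economies satisfying A.1--A.5, for all \(\ell\) and \(s\), have a competitive equilibrium if and only if both \(T\) and \(\Omega\) are saturated.
\end{cor}

\begin{Tthm}
Let \(\ell=1\). Consider exchange economies that satisfy A.1 and have additive utilities with \(u_t(\tau,\cdot,q)\) strictly concave.
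\begin{itemize}
\item[(i)] If the price elasticity is at most \(1\), then for all \(T\), \(\Omega\) and \(s\) there is a competitive equilibrium obeying the law of one price.
\item[(ii)] Let \(T\) be atomless and \(s\) uniform. For every \(\kappa>0\) there is such an economy, with price elasticity at most \(1+\kappa\), in which every equilibrium price is independent of \(s\) and takes the values \(\frac34\) and \(\frac54\) with probability \(\frac12\) each. In particular, it has no equilibrium if \(\Omega\) is the Lebesgue interval and \(s\) is the identity.
\end{itemize}
\end{Tthm}

The Main Theorem is derived from a result on step prices. Let \(s_n=\lfloor ns\rfloor/n\).

\begin{auxthm}
Suppose that \((\Omega,s)\) is rich, \(\mu\) is atomless and \(\mathcal E\) satisfies A.1--A.5. For each \(n\ge2\) there are an \(s_n\)-measurable \(p_n\in\Delta\) and Bochner integrable \(f_n,g_n\) such that \((f_n(t),g_n(t))\) is optimal at \(p_n\) for almost all \(t\) and, with \(\zeta_n=\int_T(f_n-e-g_n)\,d\mu\),
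\begin{equation}\label{aux}
\int_T\norm{f_n(t)}d\mu\le2\ell\beta,\qquad \E[\zeta_n\mid s_n]\le\frac{2\beta}{n-1}\,\one .
\end{equation}
\end{auxthm}

We prepare the proofs with three lemmas. In the first two, \((\Omega,s)\) is rich and A.1--A.5 hold. The first says that any bounded response to a limit price can be imitated along the sequence.

\begin{lma}\label{transfer}
Let \(p_n\Rightarrow p\) in \(\Delta\), with each \(p_n\) \(s\)-measurable. Let \(v\) be a random vector with values in a cube \(K\subset\R^\ell\). Then there are \(K\)-valued \(v_n\) with \((p_n,v_n)\Rightarrow(p,v)\).
\end{lma}

\begin{proof}
Let \(\pi=\law(s,p)\otimes\Leb\). By Lemma \ref{random} there is a Borel \(K\)-valued map \(G\) such that \((\tau,q,r)\mapsto(\tau,q,G(\tau,q,r))\) carries \(\pi\) to \(\law(s,p,v)\). Choose continuous \(K\)-valued maps \(G_k\) converging to \(G\) in \(\pi\)-measure. The corresponding images \(\nu_k\) of \(\pi\) converge to \(\law(s,p,v)\).

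Since \(z\) is independent of \((s,p_n)\), we have \(\law(s,p_n,z)\to\pi\). Hence \(\law(s,p_n,G_k(s,p_n,z))\to\nu_k\) for each \(k\). Take \(v_n=G_{k(n)}(s,p_n,z)\), where \(k(n)\to\infty\) slowly enough.
\end{proof}

\begin{lma}\label{closed}
Let \(p_n\in\Delta\) be \(s\)-measurable, let \((x_n,y_n)\) be optimal for \(t\) at \(p_n\), and let \(\sup_n\norm{x_n}<\infty\). If \((p_n,x_n,y_n)\Rightarrow(p,x,y)\) and \(p\in\Delta\), then \((x,y)\) is optimal for \(t\) at \(p\).
\end{lma}

\begin{proof}
The variables \(|p_n|\) converge in distribution to \(|p|\), and all have mean one. So they are uniformly integrable, and
\begin{equation}\label{pair}
\val{p_n}{v_n}\to\val pv\quad\text{if \((p_n,v_n)\Rightarrow(p,v)\) and the \(v_n\) are uniformly bounded.}
\end{equation}
This applies to \(v_n=y_n\) and, by Lemma \ref{stable}, to \(v_n=e(t)\). Thus \(w_n=\val{p_n}{e(t)+y_n}\) converges to \(w=\val p{e(t)+y}\).

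By A.2, \(y\in Y(t)\). Let \(y'\in Y(t)\). Lemma \ref{transfer} gives \(v_n\in I(t)\) with \((p_n,v_n)\Rightarrow(p,y')\), and A.2 gives \(y_n'\in Y(t)\) with \(\norm{y_n'-v_n}\to0\). Then \((p_n,y_n')\Rightarrow(p,y')\). Passing to the limit in \(\val{p_n}{y_n'}\le\val{p_n}{y_n}\), we see that \(y\) maximizes profit. In particular \(w\ge c(t)>0\).

Fatou's lemma gives \(x\in L_+\) and \(\val px\le w\). Let \(x'\in L_+\) satisfy \(\val p{x'}\le w\), and put \(v=(1-\frac1k)\min(x',k\one)\). Then \(\val pv<w\). Lemma \ref{transfer} gives \(0\le v_n\le k\one\) with \((p_n,v_n)\Rightarrow(p,v)\). By \eqref{pair}, \(\val{p_n}{v_n}<w_n\) for large \(n\), so \(U_t(v_n,p_n)\le U_t(x_n,p_n)\). By A.3, \(U_t(v,p)\le U_t(x,p)\). Let \(k\to\infty\) and use A.3 again.
\end{proof}

The next lemma is a distributional form of the exact Fatou lemma of Khan and Sagara \cite{ks2014}.

\begin{lma}\label{fatou}
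Let \(T\) be saturated, let \((V,d)\) be Polish, and let \(\xi_n:T\to V\) be measurable maps whose laws are tight. There is a measurable \(\xi:T\to V\) such that \(\xi(t)\) is a cluster point of \((\xi_n(t))\) for almost all \(t\), and \(\law(\xi_n)\to\law(\xi)\) along a subsequence.
\end{lma}

\begin{proof}
Let \(\Xi=(\xi_n)_n:T\to V^{\mathbb N}\). Along a subsequence \(\law(\Xi,\xi_n)\) converges. By the saturation property the limit is \(\law(\Xi,\xi)\) for some \(\xi\). The function \(h_m((v_n)_n,v)=\min\{1,\inf_{n\ge m}d(v_n,v)\}\) is Borel and continuous in \(v\), and \(h_m(\Xi,\xi_n)=0\) for \(n\ge m\). By Lemma \ref{stable}, \(h_m(\Xi,\xi)=0\) almost everywhere, for every \(m\).
\end{proof}

\section{Proof of the Auxiliary Theorem}

Fix \(n\). Let \(L_n\) be the finite dimensional space of \(s_n\)-measurable elements of \(L\), let \(p^0=\one/\ell\), and put
\[
\Delta_n=\{(1-\tfrac1n)q+\tfrac1np^0:q\in\Delta\cap L_n\}.
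\]
For \(p\in\Delta_n\) define
\[
Z(t,p)=\{\E[x-e(t)-y\mid s_n]:(x,y)\text{ is optimal for \(t\) at \(p\)}\}\subset L_n .
\]
Since \(p\ge\one/(n\ell)\), every affordable bundle has norm at most \(2n\ell b(t)\). So \(Z\) is integrably bounded, uniformly in \(p\). By \eqref{walras}, \(\val p\xi=0\) for \(\xi\in Z(t,p)\).

\medskip
(i) We show that \(Z(t,p)\) is non-empty.

Take a profit maximizing sequence in \(Y(t)\). By \eqref{compact} we may assume \(y_k\Rightarrow y\). By A.2 and Lemma \ref{stable}, \(y\) maximizes profit. Next take a utility maximizing sequence in the budget set. It is norm bounded, so we may assume \(x_k\Rightarrow x\), and then \((x_k,p)\Rightarrow(x,p)\). The bundle \(x\) is affordable by Fatou's lemma and maximizes utility by A.3.

\medskip
(ii) We show that \(Z(t,\cdot)\) has a closed graph.

Let \(p_k\to p\) in \(\Delta_n\), let \((x_k,y_k)\) be optimal at \(p_k\), and let \(\E[x_k-e(t)-y_k\mid s_n]\to\xi\). Along a subsequence \((x_k,y_k)\Rightarrow(x,y)\), and hence \((p_k,x_k,y_k)\Rightarrow(p,x,y)\). By Lemma \ref{closed}, \(\xi'=\E[x-e(t)-y\mid s_n]\) belongs to \(Z(t,p)\). On each level set of \(s_n\), Lemma \ref{stable} and Fatou's lemma give \(\xi'\le\xi\). Since \(\val p{\xi'}=0=\val p\xi\) and \(p\) is strictly positive, \(\xi=\xi'\).

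\medskip
(iii) We show that \(\int_TZ(t,p)\,d\mu\) is non-empty, and that each of its elements equals \(\E[\int_T(f-e-g)\,d\mu\mid s_n]\) for some Bochner integrable \((f,g)\) that is optimal at \(p\) almost everywhere.

By Lemma \ref{random}, the set \(\mathcal M=\{\law(s,x,y):x\in L_+,\ y\in L\}\) consists of all probability measures on \([0,1]\times\R^\ell_+\times\R^\ell\) with first marginal \(\law(s)\) and finite first moments. It is therefore Borel. The quantities \(\val px\), \(\val py\) and \(\E[x-y\mid s_n]\) are Borel functions of \(\nu=\law(s,x,y)\). The utility \(U_t(x,p)\) is a function of \((t,\nu)\). It is measurable in \(t\), and continuous in \(\nu\) on each set \(\{\norm x\le M\}\), so it is jointly measurable. By A.5, the condition \(y\in Y(t)\) defines a measurable subset of \(T\times\mathcal M\).

By the projection theorem \cite[Theorem III.23]{cv}, maximal profit is measurable in \(t\), and then so is maximal utility. Hence the pairs \((t,\law(s,x,y))\) with \((x,y)\) optimal form a measurable set. It has a measurable selection \(\nu(t)\) by (i) and \cite[Theorem III.22]{cv}. Given a measurable selection \(\xi(t)\) of \(Z(\cdot,p)\), we may impose in addition the measurable condition \(\E[x-e(t)-y\mid s_n]=\xi(t)\). Now take \((f(t),g(t))=Q(\nu(t),s,z)\).

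\medskip
(iv) We find the price.

Since \(\mu\) is atomless, \(\int_TZ(t,p)\,d\mu\) is convex. By (ii) and Aumann's Fatou lemma for integrably bounded correspondences, it has a closed graph in \(p\); see \cite{aumann1965} or \cite[D.II.4]{hildenbrand}. Apply Kakutani's theorem to
\[
(p,\xi)\mapsto\operatorname*{argmax}_{q\in\Delta_n}\val q\xi\times\int_TZ(t,p)\,d\mu
\]
on the product of \(\Delta_n\) and a large ball of \(L_n\). With (iii), we obtain \(p_n\) and optimal \((f_n,g_n)\) such that \(\val q{\zeta_n}\le\val{p_n}{\zeta_n}=0\) for all \(q\in\Delta_n\).

The choice \(q=p^0\) gives the first inequality in \eqref{aux}. For \(q\in\Delta\cap L_n\) we get \((n-1)\val q{\zeta_n}\le-\val{p^0}{\zeta_n}\le2\beta\). Taking \(q\) concentrated on one good and one level set of \(s_n\) gives the second inequality. \qed

\section{Proof of the Main Theorem}

Steps 1--4 treat case (a). Let \((p_n,f_n,g_n)\) be given by the Auxiliary Theorem, and discard the null set of agents for whom optimality fails for some \(n\).

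\medskip
Step 1: We show that \((p_n)\) is uniformly integrable.

Suppose not. Then along a subsequence there are \(s_n\)-measurable sets \(S_n\) and a number \(\eta>0\) with \(P(S_n)\to0\) and \(\E[|p_n|\chi_{S_n}]\ge\eta\). Put
\[
F_n(t)=\val{p_n}{f_n(t)\chi_{S_n}}\in[0,2b(t)],\qquad G_n(t)=\max\{0,-\val{p_n}{g_n(t)\chi_{S_n}}\}\in[0,b(t)].
\]
Fix \(t\), \(M\) and \(\delta\), and let \(n\) be large. If \(\norm{f_n(t)}\le M\), then by A.4(i) the bundle \(f_n(t)\chi_{\Omega\setminus S_n}+\delta\one\) is not affordable, so \(F_n(t)<\delta\). By A.4(ii) and profit maximization, \(G_n(t)\le\delta\).

By dominated convergence, the integral of \(G_n\) over \(T\) and the integral of \(F_n\) over \(\{t:\norm{f_n(t)}\le M\}\) tend to zero. The remaining agents have measure at most \(2\ell\beta/M\), and \(F_n\le2b\). As \(M\) is arbitrary, \(\int_TF_n\,d\mu\to0\).

On the other hand, \(\val{p_n}{\zeta_n}=0\) and \eqref{aux} give
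\[
-\frac{2\beta}{n-1}\le-\val{p_n}{\zeta_n\chi_{\Omega\setminus S_n}}=\val{p_n}{\zeta_n\chi_{S_n}}\le\int_T(F_n+G_n)\,d\mu-\eta\int_Tc\,d\mu .
\]
This is impossible for large \(n\).

\medskip
Step 2: We construct \((p,f,g)\).

Split the binary digits of \(z\) into two independent uniform variables \(z_1,z_2\). Pass to a subsequence along which \(\law(s,p_n)\) converges. By Lemma \ref{random} there is a function \(p\) of \((s,z_1)\) with \(p_n\Rightarrow p\). By Step 1, \(p\in\Delta\). Note that \(z_2\) is independent of \((s,p)\).

Let \(\nu_n(t)=\law(s,p_n,f_n(t),g_n(t))\) and \(\xi_n(t)=(\nu_n(t),\norm{f_n(t)})\). These maps are measurable. The values of \(\xi_n\) on \(\{t:\norm{f_n(t)}+\norm{g_n(t)}\le M\}\) lie in a compact set that depends only on \(M\), and the remaining agents have measure at most \(3\ell\beta/M\). So Lemma \ref{fatou} applies. It gives a measurable map \(t\mapsto\nu(t)\) with two properties:
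\begin{itemize}
\item[(P1)] for almost all \(t\) there is a subsequence, depending on \(t\), along which \(\nu_n(t)\to\nu(t)\) and \(\norm{f_n(t)}\) is bounded;
\item[(P2)] along one subsequence, the laws of \(\nu_n(\cdot)\) under \(\mu\) converge to the law of \(\nu(\cdot)\).
\end{itemize}
By (P1), the marginal of \(\nu(t)\) on the first two factors is \(\law(s,p)\).

By the saturation property there is a uniform \(r:T\to[0,1]\) independent of \(\nu(\cdot)\). Writing \(\oplus\) for addition modulo one, define
\begin{equation}\label{rotation}
(f(t),g(t))(\omega)=Q\big(\nu(t),(s(\omega),p(\omega)),z_2(\omega)\oplus r(t)\big).
\end{equation}

\medskip
Step 3: We show that \((f(t),g(t))\) is optimal at \(p\), and that \(f,g\) are Bochner integrable.

For fixed \(t\), the variable \(z_2\oplus r(t)\) is uniform and independent of \((s,p)\). Hence \(\law(s,p,f(t),g(t))=\nu(t)\) for almost all \(t\). Optimality follows from (P1) and Lemma \ref{closed}. In particular \(g(t)\in I(t)\).

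The norm \(\norm{f(t)}\) is a nonnegative lower semicontinuous function of \(\nu(t)\). So (P2) and \eqref{aux} give \(\int_T\norm{f(t)}d\mu\le2\ell\beta\). Since \eqref{rotation} is \(\mathcal T\otimes\sigma(s,z)\)-measurable, \(f\) and \(g\) are Bochner integrable.

\medskip
Step 4: We show that \(\zeta=\int_T(f-e-g)\,d\mu\le0\).

For fixed \(\omega\), the law of \(t\mapsto(\nu(t),z_2(\omega)\oplus r(t))\) is the product of the law of \(\nu(\cdot)\) and \(\Leb\), whatever the value of \(z_2(\omega)\). By \eqref{rotation} and A.1, \(\zeta\) is therefore a Borel function of \((s,p)\).

Let \(\varphi:[0,1]\times\R^\ell_+\to[0,1]\) be Lipschitz. Vector inequalities and limits below are coordinatewise. Since \(\varphi(s_n,p_n)\) is \(s_n\)-measurable, \eqref{aux} gives \(\E[\varphi(s_n,p_n)\zeta_n]\le\frac{2\beta}{n-1}\one\). Since \(|s-s_n|\le1/n\) and \(\norm{\zeta_n}\le4\ell\beta\),
\begin{equation}\label{test}
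\limsup_n\E[\varphi(s,p_n)\zeta_n]\le0 .
\end{equation}
We pass to the limit in the three parts of \(\zeta_n\), along the subsequence in (P2).

For consumption, each coordinate of \(\E[\varphi(s,p_n)f_n(t)]\) is a nonnegative lower semicontinuous function of \(\nu_n(t)\). Thus
\[
\int_T\E[\varphi(s,p)f(t)]\,d\mu\le\liminf_n\int_T\E[\varphi(s,p_n)f_n(t)]\,d\mu .
\]
For production, truncate the coordinates of \(g_n(t)\) and \(g(t)\) at \(\pm M\). This gives a bounded continuous function of \(\nu_n(t)\) and \(\nu(t)\). It changes each coordinate of the integrals by at most \(\int_{\{b>M\}}b\,d\mu\), uniformly in \(n\). So the production term converges. The endowment term converges by Lemma \ref{stable}, because \(\int_Te\,d\mu\) is bounded and \(s\)-measurable.

Hence \eqref{test} yields \(\E[\varphi(s,p)\zeta]\le0\). By approximation this holds for all Borel \(\varphi\) with values in \([0,1]\). As \(\zeta\) is a function of \((s,p)\), we may take \(\varphi(s,p)\) to be the indicator of the set where a given coordinate of \(\zeta\) is positive. Therefore \(\zeta\le0\), and case (a) is proved.

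\medskip
Step 5: We deduce case (b).

Let \(T_0\) be a product of uncountably many Lebesgue intervals. The completion of \(T\times T_0\) is saturated, because each measurable set is independent of all but countably many coordinates. Give agent \((t,t_0)\) the characteristics of \(t\). By (a), this economy has an equilibrium \((p,f,g)\).

The set of pairs optimal for \(t\) at \(p\) is convex by hypothesis. It is norm closed by A.2, A.3, dominated convergence and Fatou's lemma. For almost all \(t\) it therefore contains the Bochner integral of \((f,g)(t,\cdot)\) over \(T_0\). By Fubini's theorem these integrals, together with \(p\), form an equilibrium of \(\mathcal E\). \qed

\section{Proof of the Converse Theorem}

In this section and the next, \(\ell=1\). We use the following form of the multiplier rule.

\begin{lma}\label{mult}
Let \(u(\omega,a)\) be measurable in \(\omega\), and continuous, strictly increasing and concave in \(a\ge0\), with \(u(\cdot,x)\) integrable for all \(x\in L_+\). Let \(p\in\Delta\) and \(w>0\). Suppose that \(x\) maximizes \(\E\,u(\cdot,x)\) on \(\{x\in L_+:\val px\le w\}\). Then \(p>0\) a.s., \(\val px=w\), and there is \(\lambda>0\) such that \(x(\omega)\) maximizes \(u(\omega,a)-\lambda p(\omega)a\) over \(a\ge0\) for almost all \(\omega\).
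\end{lma}

\begin{proof}
The first two claims follow from strict monotonicity. The supremum of utility is a concave function of wealth on \([0,\infty)\). It is finite at \(w>0\), so it has a supergradient \(\lambda\) there. Then \(x\) maximizes \(\E\,u(\cdot,x')-\lambda\val p{x'}\) among bundles of finite value. Compare \(x\) with \(a\chi_S+x\chi_{\Omega\setminus S}\) for rational \(a\) and \(S\in\mathcal F\), and use continuity in \(a\). Strict monotonicity forces \(\lambda>0\).
\end{proof}

In an equilibrium of an exchange economy with such utilities, \(p>0\) and budgets are exhausted. Hence \(\int_Tf\,d\mu=\int_Te\,d\mu\). Throughout, \(\hat q\) denotes the point of \([\frac12,\frac32]\) nearest to \(q\).

\medskip
\noindent\textbf{Proof of (i).}
Let \(\nu^*\) be the uniform distribution on the square \([0,1]\times[\frac12,\frac32]\). Let \(d(p)\in[0,1]\) be the Wasserstein-1 distance between \(\law(s,\hat p)\) and \(\nu^*\), for the maximum metric on the square.

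For \(d\in(0,1]\), cut \([0,1]\) at the multiples of \(d/2\). Let \(v_d\) increase affinely from \(\frac12\) to \(\frac32\) on each piece, including a shorter last piece. Put \(v_0=1\). Then \(\E v_d(s)=1\), and \(d\mapsto d\,v_d\) is continuous from \([0,1]\) to \(L^2[0,1]\). Redrawing the first coordinate uniformly within its piece turns \(\law(s,v_d(s))\) into \(\nu^*\). Therefore
\begin{equation}\label{half}
d(v_\delta(s))\le\delta/2\qquad\text{for }0<\delta\le1 .
\end{equation}
Give every agent the endowment \(1\) and the utility function
\begin{equation}\label{oneagent}
U(x,p)=\E[\alpha(p)\sqrt x\,],\qquad \alpha(p)=(1-d(p))\hat p+d(p)\,v_{d(p)}(s)\in[\tfrac12,\tfrac32].
\end{equation}

We check the assumptions. In the situation of A.3, \(d(p_n)\to d(p)\). By the Cauchy--Schwarz inequality, replacing \(d(p_n)\) by \(d(p)\) changes \(U(x_n,p_n)\) by an amount tending to zero. For fixed \(d\) the utility is additive, so Lemma \ref{addlemma} gives A.3. The constants in Definition \ref{additive} do not depend on \(d\), so the same lemma gives A.4(i). The other assumptions are immediate.

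In an equilibrium, strict concavity implies that almost all agents consume the same bundle, which must be \(1\). By Lemma \ref{mult}, \(\alpha(p)=\lambda p\) for some \(\lambda>0\). Suppose \(\delta=d(p)>0\) and write \(v=v_\delta(s)\), so that
\[
\lambda p=(1-\delta)\hat p+\delta v .
\]
Where \(p\le v\) we have \(\hat p\ge p\), and hence \(\lambda\ge1\). Where \(p\ge v\) we have \(\hat p\le p\), and hence \(\lambda\le1\). Both events have positive probability, since \(\E p=\E v\). So \(\lambda=1\). Then \(p=\alpha(p)\in[\frac12,\frac32]\), which gives \(\hat p=p\) and \(p=v\). Now \eqref{half} yields \(\delta\le\delta/2\), a contradiction.

Thus \(\law(s,\hat p)=\nu^*\). In particular \(\hat p\in(\frac12,\frac32)\) a.s., so \(p=\hat p\). \qed

\medskip
For the rest of the section we need the following observation. \emph{An atomless probability space that is not saturated carries a uniform variable \(j\) such that no variable \(\xi\) with values \(\pm1\) has zero conditional mean given \(j\).} Indeed, let \(S\) be a set of positive measure on which \(L^1\) is separable. Take the \(\sigma\)-algebra generated by \(S\), a countable dense family of subsets of \(S\), and a uniform variable. It is countably generated and atomless, so up to null sets it is generated by a uniform variable \(j\). Then \(\xi\chi_S\) is \(j\)-measurable, and the integral of \(\xi\cdot\xi\chi_S\) is positive.

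\medskip
\noindent\textbf{Proof of (ii).}
Take such a \(j\) on \(T\), and put \(h_t=\frac12(\chi_{\{s\le j(t)\}}-j(t))\). Then \(\E h_t=0\) and \(|h_t|\le\frac12\). Let \(e(t)=1\) and
\[
U_t(x,p)=\max\Big\{\E\sqrt{(1+h_t)x},\ \E\sqrt{(1-h_t)x}\Big\}.
\]
This is a maximum of two additive utilities, so A.1--A.5 hold.

Suppose that \((p,f)\) is an equilibrium. One of the bundles \(1\pm h_t\) is affordable. By the Cauchy--Schwarz inequality, \(1\le U_t(f(t),p)\le\norm{f(t)}^{1/2}\). Feasibility gives \(\int_T\norm{f(t)}d\mu\le1\), so equality holds throughout. Hence \(f(t)=1+\xi(t)h_t\) for a measurable \(\xi\) with values \(\pm1\), and \(\int_T\xi(t)h_t\,d\mu=0\).

The last equation says that \(\int_{\{j\ge\tau\}}\xi\,d\mu\) takes the same value for almost all \(\tau\). This function of \(\tau\) is continuous and vanishes at \(1\), so it vanishes identically. Thus \(\xi\) has zero conditional mean given \(j\), a contradiction. \qed

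\medskip
\noindent\textbf{Proof of the Corollary.}
If both spaces are saturated, apply the Main Theorem. If \(T\) is not saturated, apply (ii) with any uniform \(s\). If \(\Omega\) is not saturated, let \(s\) be the variable \(j\) of the observation. The economy in (i) then has no equilibrium, since the sign of \(p-1\) would have zero conditional mean given \(s\). \qed

\section{Proof of the Threshold Theorem}

\noindent\textbf{Proof of (i).}
Endowments and the functions \(u_t\) depend on \(\omega\) only through \(s\). We can therefore define the same economy on \([0,1]^2\), with measure \(\law(s)\otimes\Leb\) and characteristics given by the first coordinate. By Lemma \ref{addlemma} and case (b) of the Main Theorem, it has an equilibrium \((p,f)\). By Lemma \ref{mult}, \(p>0\), markets clear exactly, and for almost all \(t\) there is \(\lambda_t\) such that, for almost all \((\tau,z)\), \(f(t)(\tau,z)\) is the unique maximizer of
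\begin{equation}\label{lagr}
a\mapsto u_t(\tau,a,q)/q-\lambda_ta
\end{equation}
at \(q=p(\tau,z)\).

The increments of \eqref{lagr} are nonincreasing in \(q\). This has two consequences. The maximizer is nonincreasing in \(q\), and the set of \(q>0\) at which a given \(a\) is the maximizer is an interval.

By the first consequence, \(f(t)(\tau,z)-f(t)(\tau,z')\ge0\) for almost all \((t,\tau,z,z')\) with \(p(\tau,z)\le p(\tau,z')\). The integral of this difference over \(T\) is zero, because the aggregate endowment depends only on \(\tau\). So the difference vanishes almost everywhere. By symmetry in \(z\) and \(z'\), \(f(t)\) depends only on \(\tau\), for almost all \(t\).

Let \(\bar p(\tau)=\int_0^1p(\tau,z)\,dz\). By the second consequence, \(f(t)(\tau)\) also maximizes \eqref{lagr} at \(q=\bar p(\tau)\). Moreover \(\val{\bar p}{f(t)}=\val p{f(t)}=\val p{e(t)}=\val{\bar p}{e(t)}\). Compose \(\bar p\) and \(f(t)\) with \(s\). On \(\Omega\), the resulting bundle exhausts the budget and maximizes the Lagrangian pointwise, so it is optimal. Markets clear, and the price is \(s\)-measurable. \qed

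\medskip
\noindent\textbf{Proof of (ii).}
We may assume \(\kappa\le\frac15\). Let \(\varepsilon=\kappa/50\) and \(J=[\frac34,\frac54]\), and let \(\tilde q\) be the point of \(J\) nearest to \(q\). Put
\[
\gamma(q)=(\tfrac14-|q-1|)^+,\qquad \phi(q)=\hat q-\tilde q,\qquad h_k(\tau)=\tau^k-\tfrac1{k+1}.
\]
Divide \(T\) into types \(i=(k,\pm)\), \(k\ge0\), of measure \(\mu_i=2^{-k-2}\). Type \(i\) has endowment \(e_i(s)\) and
\[
u_i(\tau,a,q)=2\hat q\sqrt{B_i(\tau)\,(a+N_i(q))},
\]
where
\[
\begin{array}{l|ccc}
 i& B_i(\tau) & N_i(q) & e_i(\tau)\\ \hline
(0,\pm) & 1\pm\varepsilon\sqrt\tau & 1\pm\kappa\gamma(q) & 1\pm2\varepsilon\sqrt\tau\\
(k,\pm),\ k\ge1 & 1\pm\varepsilon h_k(\tau) & 1+\kappa\phi(q) & 1
\end{array}
\]
All entries lie in \([\frac{19}{20},\frac{21}{20}]\), and the aggregate endowment is \(1\). The utilities are additive and strictly concave. Marginal utility is \(\hat q\sqrt{B_i}\,(a+N_i(q))^{-1/2}\), where \(N_i\) is \(\kappa\)-Lipschitz and constant for \(q\ge\frac32\). Hence the price elasticity is at most \(1+\frac34\cdot\frac{20}{19}\kappa\le1+\kappa\).

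Consider an equilibrium. By strict concavity and Lemma \ref{mult}, \(p>0\) and almost every agent of type \(i\) consumes
\[
x_i=(\rho\,\theta_iB_i(s)-N_i(p))^+,\qquad\rho=(\hat p/p)^2,
\]
for some constant \(\theta_i>0\). Moreover \(\sum_i\mu_ix_i=1\) and \(\val p{x_i}=\val p{e_i}\).

\medskip
Step 1: We show that all \(x_i\) are positive.

Let \(R=\frac{21}{19}\). If \(\theta_i>R^2\theta_j\), then \(x_i\ge Rx_j\), strictly where \(x_j>0\). This contradicts \(\val p{e_i}\le R\val p{e_j}\). So \(\theta_i\le R^2\theta_j\) for all \(i,j\). At almost every \(\omega\), some type \(j\) consumes at least \(1\), and then \(\rho\theta_jB_j\ge\frac{39}{20}\). Hence \(\rho\theta_iB_i\ge\frac{39}{20}R^{-3}>\frac{21}{20}\) for all \(i\).

Market clearing now reads
\begin{equation}\label{clear}
\Psi(s)=H(p),\qquad\Psi=\sum_i\mu_i\theta_iB_i,\qquad H(q)=(q/\hat q)^2\big(2+\tfrac\kappa2\phi(q)\big).
\end{equation}
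Note that \(H-2\) vanishes on \(J\) and has the sign of \(q-1\) outside \(J\).

\medskip
Step 2: We show that \(\rho=1\).

Since \(\E p=1\), \eqref{clear} shows that \(\Psi\) takes a value at most \(2\) and a value at least \(2\). The ratio of any two values of \(\Psi\) is at most \((1+\varepsilon)/(1-\varepsilon)\). Thus \(|\Psi-2|<5\varepsilon=\kappa/10\). Outside \([\frac12,\frac32]\) we have \(|H-2|>\kappa/8\). So \(p=\hat p\) a.s.

\medskip
Step 3: We compute \(\Psi\).

Let \(m_k=\varepsilon\E[p\,h_k(s)]\in[-\varepsilon,\varepsilon]\) and \(D=2+\kappa\E[p\,\phi(p)]\in(1,3)\). The budget equations give
\[
\theta_{0,\pm}=2\pm\kappa\frac{\E[p\,\gamma(p)]}{\E[p\,B_{0,\pm}(s)]},\qquad\theta_{k,\pm}=\frac D{1\pm m_k}\quad(k\ge1).
\]
Consequently, for some constant \(C\),
\begin{equation}\label{psi}
\Psi(\tau)=C+\delta\sqrt\tau-\sum_{k\ge1}c_km_kh_k(\tau),
\end{equation}
where \(\delta=\frac\varepsilon4(\theta_{0,+}-\theta_{0,-})\) and \(c_k=2^{-k-1}D\varepsilon/(1-m_k^2)\in(0,2^{-k}]\). Observe that \(\delta=0\) if and only if \(\gamma(p)=0\) a.s.

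\medskip
Step 4: We show that \(|p-1|\ge\frac14\) a.s.

Suppose \(\delta\ne0\). By \eqref{psi}, \(r\mapsto\Psi(r^2)-2\) extends from \([0,1]\) to a non-constant analytic function on \(|r|<\sqrt2\). It has finitely many zeros in \([0,1]\). Since \(s\) is uniform, \eqref{clear} gives \(p\notin J\) a.s. Then \(\gamma(p)=0\) a.s., and \(\delta=0\) after all. Therefore \(\delta=0\) and \(\gamma(p)=0\) a.s., which is the claim.

\medskip
Step 5: We identify the price.

Subtract \(2\) from \eqref{clear}, multiply by \(p-1\) and integrate. Since \(\delta=0\), \(\E p=1\) and \(\E h_k(s)=0\),
\[
0\le\E[(p-1)(H(p)-2)]=-\frac1\varepsilon\sum_{k\ge1}c_km_k^2\le0 .
\]
So \(p\in J\) a.s. and all \(m_k\) vanish. By Step 4, \(p\in\{\frac34,\frac54\}\) a.s. Also \(\E[(p-1)s^k]=0\) for all \(k\ge0\), so \(\E[p\mid s]=1\). Each of the two prices thus has conditional probability \(\frac12\) given \(s\). \qed

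\section{Concluding Remarks}

\noindent\textbf{Remark 1 } A.3 cannot be weakened to joint norm continuity, even if both spaces are saturated. Let \(s\) be uniform and replace \(U(x,p)\) in \eqref{oneagent} by \(U(x,\E[p\mid s])\). The new utility is jointly norm continuous, and A.1, A.2, A.4 and A.5 hold. An equilibrium price would satisfy \(\lambda p=\alpha(\E[p\mid s])\), so it would be \(s\)-measurable. It would then be an equilibrium price for \eqref{oneagent}, which the Converse Theorem excludes.

\vspace{2mm}
\noindent\textbf{Remark 2 } By the Main Theorem, the economies in part (i) of the Converse Theorem and part (ii) of the Threshold Theorem do have equilibria when \((\Omega,s)\) is rich. Read \(\Omega\) as a set of states. These are then economies with complete markets, strictly risk averse agents and no aggregate risk, in which every equilibrium price depends on a sunspot. They are specially constructed, and we do not claim that this property survives perturbation.

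\vspace{2mm}
\noindent\textbf{Remark 3 } Our results concern spaces of functions, where it makes sense to speak of the price of a single commodity. They do not contain the theorem of \cite{jl} for abstract ordered Banach spaces. As in \cite{bewley}, equilibrium prices are integrable and are not asserted to be bounded. We have not treated dynamic models in which prices and plans must be adapted to a filtration.

\end{document}
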